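# The Hidden Cardinalities That Generically Identify a Discrete Causal Effect Can Form Any Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal effects in Bayesian networks with finitely valued observed variables and parentless hidden variables, each hidden variable having $k\ge 2$ states. We determine the possible sets of $k$ for which an effect is generically identifiable. If the Tian–Pearl algorithm identifies the effect, the set contains every $k$. Otherwise it is finite, and every finite set occurs, for a joint intervention on binary variables. Thus adding hidden states can destroy generic identifiability and restore it any finite number of times. With $n$ binary observed variables, the largest possible element of such a finite set is $(1+O(1/n))2^n/n$. It is $\Theta(2^{n/2})$ if each hidden variable has at most two children.

## 1 INTRODUCTION

Let a Bayesian network have finitely valued variables, some of them hidden, and assume throughout that the hidden variables have no parents. The observed distribution $p$ and a causal effect $s=P(y\mid do(x))$ are polynomials in the probability tables. The effect is *identifiable* if $p$ determines it for all positive tables. It is *generically identifiable* if $p$ determines it on a dense open set of tables. This paper asks how the second property depends on the number of hidden states.

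García-Puente, Spielvogel and Sullivant (2010) gave an algebraic framework for such questions and applied it to small linear models. They noted that identifiability in nonparametric models is decided by the algorithm of Tian and Pearl (2002), whereas no criterion was known for generic identifiability in those models. Their method applies to a discrete network once the number $k$ of states of each hidden variable has been chosen. Since $k$ is rarely known, one would like to transfer the answer from one value of $k$ to another.

Call the set of $k\ge2$ for which $s$ is generically identifiable the *spectrum* of $s$. It is natural to expect a threshold, with identification for small $k$ and none for large $k$. We prove the following.

* The spectrum is all of $\{2,3,\dots\}$ if the Tian–Pearl algorithm succeeds, and is finite otherwise (Theorem 7). So for finite observed alphabets and enough hidden states, that algorithm also decides generic identifiability.
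* Every finite subset of $\{2,3,\dots\}$ is the spectrum of a joint intervention effect on binary variables (Theorem 9). In general there is no threshold.
* Among models with $n$ observed variables having a fixed number $q$ of states, the largest element of a finite spectrum is $(1+O(1/n))q^n/((q-1)n)$. If hidden variables have at most $c$ children, with $c\ge2$ fixed, it is $\Theta(q^{n(1-1/c)})$ (Theorem 10).

The completeness theorems of Shpitser and Pearl (2006) and Huang and Valtorta (2006) produce one pair of models with equal $p$ and different $s$. Chen and Darwiche (2025) treat individual values of the variables, and Karvanen (2026) shows that the pair can be made faithful. A single pair does not exclude generic identifiability. Indeed, bounds on $k$ do identify further effects (Allman et al. 2009, 2015; Kuroki and Pearl 2014; Miao et al. 2018).

The closest earlier work on large $k$ is that of Evans (2018), who found the dimension of the observed model when hidden variables are unrestricted. Our proof of finiteness builds on his ideas. Rosset et al. (2018) showed that on the order of $q^n$ hidden states suffice to reproduce every observed distribution of a model. We need only reproduce a Zariski closure, and for this we obtain smaller bounds that are sharp in the senses above.

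Section 2 collects the algebraic tools. Section 3 describes the models and gives a first example. Section 4 proves the three theorems.

## 2 ALGEBRAIC TOOLS FOR PARAMETER IDENTIFICATION

Let $\Theta$ be a nonempty open subset of a real affine space, and let $\mathbf f:\Theta\to\mathbb R^N$ and $s:\Theta\to\mathbb R$ be polynomial maps. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

Following García-Puente et al. (2010), $s$ is *generically identifiable* if $s=\Phi\circ\mathbf f$ on a dense open subset of $\Theta$, for some function $\Phi$. We call $s$ *algebraically identifiable* if it is algebraic over the field $\mathbb R(\mathbf f)$. In their terminology, this means algebraically $d$-identifiable for some $d$. It depends only on the Zariski closure of the image of $(\mathbf f,s)$.

A *blind direction* at $\theta$ is a tangent vector along which $d\mathbf f=0$ and $ds\ne0$. The following criterion is standard.

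**Proposition 1.** *If $s$ is algebraically identifiable, a generic point has no blind direction. Otherwise a generic point has a blind direction, and $s$ is not generically identifiable.*

*Proof.* The transcendence degree of a family of polynomials is the generic rank of its Jacobian. Hence $s$ is algebraic over $\mathbb R(\mathbf f)$ exactly when $\mathbf f$ and $(\mathbf f,s)$ have the same generic rank. This gives both statements about blind directions.

Near a point where $\mathbf f$ has maximal rank, its fiber is a manifold with tangent space $\ker d\mathbf f$. If there is a blind direction at that point, $s$ is nonconstant on the fiber in every neighborhood of the point. When such points are generic, every dense open set contains one. ∎

Next we bound how many values of a multilinear map must be added to fill its span. Put

$$g_c(t)=1+c\,(t^{1/c}-1),\qquad \kappa_c(N)=\sum_{t=1}^N\frac1{g_c(t)}.$$

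The proof combines two familiar devices: leading monomials, and Terracini's method of adding tangent spaces.

**Proposition 2.** *Let $F:W_1\times\dots\times W_c\to\mathbb C^N$ be a multilinear map of finite dimensional complex spaces, and let $E$ be the span of its values. If $k\ge\kappa_c(N)$, the sums of $k$ values of $F$ are Zariski dense in $E$.*

*Proof.* Let $e=\dim E$, which we may assume positive. We first show that the differential of $F$ has rank at least $g_c(e)$ at some point.

The coordinates of $F$ span an $e$-dimensional space of multilinear forms. Fix a term order and choose a basis with distinct leading monomials. Each monomial contains one variable from each $W_i$. The $e$ exponent vectors are therefore vertices of a product of $c$ simplices. Let $d$ be the dimension of their affine span.

Any such set of vertices has at most $\prod_i(1+d_i)$ elements, for some integers $d_i\ge0$ with $\sum d_i\le d$. To see this, project onto the first simplex. The image consists of $1+d_1$ affinely independent points, so each fiber has affine dimension at most $d-d_1$. Apply induction on $c$ to the largest fiber.

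The arithmetic–geometric mean inequality now gives $e\le(1+d/c)^c$, that is, $d+1\ge g_c(e)$. The exponent vectors lie in a hyperplane missing the origin, so $d+1$ of them are linearly independent. The corresponding forms are algebraically independent, because distinct monomials in these forms have distinct leading monomials. This proves the rank bound.

Now set $E_0=0$. Suppose $E_j\subseteq E$ has codimension $e_j>0$, and apply the rank bound to $F$ modulo $E_j$. We obtain a point $w^{j+1}$ such that $E_{j+1}=E_j+\operatorname{im}dF(w^{j+1})$ satisfies $e_j-e_{j+1}\ge g_c(e_j)$. Since $g_c$ is increasing,

$$\sum_{t=e_{j+1}+1}^{e_j}\frac1{g_c(t)}\ge1 .$$

Thus $E_J=E$ for some $J\le\kappa_c(N)$. The map that adds $J$ values of $F$ has surjective differential at $(w^1,\dots,w^J)$, so its image is dense. The remaining $k-J$ summands can be zero. ∎

For lower bounds we use a known uniqueness theorem. It is the Segre case of Theorem 4.8 of Taveira Blomenhofer and Casarotti (2023), which rests on Theorem 1.5 of Massarenti and Mella (2024).

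**Theorem 3.** *Let $d_1,\dots,d_r\ge2$ and $\delta=1+\sum_i(d_i-1)$. Suppose that $k+1\le d_1\cdots d_r/\delta-\delta$. Then a generic sum of $k$ rank-one tensors in $\mathbb C^{d_1}\otimes\dots\otimes\mathbb C^{d_r}$ has only one expression as such a sum, up to order.*

## 3 DISCRETE MODELS WITH HIDDEN VARIABLES

Let $G$ be a directed acyclic graph with topologically ordered observed vertices $V=\{1,\dots,n\}$ and finitely many parentless hidden vertices. The observed variable $v$ has state space $\mathcal X_v=\{0,\dots,q_v-1\}$ with $q_v\ge2$. Write $\mathrm{pa}(v)$ for its observed parents, and put $\mathrm{pa}(A)=\bigcup_{v\in A}\mathrm{pa}(v)$.

The hidden variable $h$ has $k_h$ states and distribution $\pi_h$. For a joint hidden state $u$, put $\pi(u)=\prod_h\pi_h(u_h)$. Each observed variable has a table $\theta_v(x_v\mid x_{\mathrm{pa}(v)},u)$, which depends on $u$ only through the hidden parents of $v$. The parameter space consists of all strictly positive choices of these distributions.

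For $A\subseteq V$ define

$$Q_A(x)=\sum_u\pi(u)\prod_{v\in A}\theta_v(x_v\mid x_{\mathrm{pa}(v)},u).$$

The observed distribution is $p=Q_V$, and it plays the role of $\mathbf f$.

Call two observed vertices *adjacent* if they share a hidden parent. The words *connected* and *component* will refer to the graph this relation induces on a subset of $V$. Directly from the definition,

$$Q_A=\prod_{C\text{ component of }A}Q_C,\qquad \sum_{x_v}Q_A=Q_{A\setminus v}\ \text{ if }v\in A\text{ has no child in }A. \tag{1}$$

Fix disjoint sets $I,O\subseteq V$ with $O\neq\emptyset$, and values $x_I,x_O$. Let $D$ consist of $O$ and its observed ancestors in the graph with $I$ deleted. The *causal effect* is

$$s=P(x_O\mid do(x_I))=\sum_{x_{V\setminus(I\cup O)}}Q_{V\setminus I}(x)=\sum_{x_{D\setminus O}}Q_D(x). \tag{2}$$

A set is *reachable* if it can be obtained from $V$ by repeatedly passing to a component or deleting a vertex with no child in the current set. The Tian–Pearl algorithm succeeds exactly when every component of $D$ is reachable; see Huang and Valtorta (2006) and Richardson et al. (2023).

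The *spectrum* $K(s)$ is the set of $k\ge2$ such that $s$ is generically identifiable when every $k_h$ equals $k$. The *algebraic spectrum* $K^{\rm alg}(s)$ is defined in the same way from algebraic identifiability. By Proposition 1, $K(s)\subseteq K^{\rm alg}(s)$.

With one hidden variable, the algebraic spectrum does have a threshold.

**Proposition 4.** *Suppose $G$ has a single hidden variable $U$. If $k\ge 2$ and $k\notin K^{\rm alg}(s)$, then $k+1\notin K^{\rm alg}(s)$.*

*Proof.* Take a generic parameter with $k+1$ states. Conditioning on $U\le k$ gives a generic parameter with $k$ states, which has a blind direction. This direction fixes the table of each variable that is not a child of $U$, since that table is a conditional distribution of $p$. We may therefore follow it while keeping the contribution of state $k+1$ fixed. This is a blind direction for the larger model. ∎

With several hidden variables this fails.

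**Example 5.** Take observed variables $Z_1,\dots,Z_r,X,Y,Y'$, with edges $X\to Y$ and $X\to Y'$, and the following hidden variables.

| Hidden variable | Children |
|---|---|
| $W_i$, for $1\le i\le r$ | $Z_i,\ X$ |
| $U$ | $X,\ Y,\ Y'$ |
| $T_i$, for $1\le i\le t$ | $Y,\ Y'$ |

Call this graph $G_{r,t}$, and consider the effect of $X$ on $Y$.

The graph $G_{2,1}$ has five observed and four hidden variables. Given $2\le j\le M$, let $X$ have $j+1$ states, $Y$ have $j$ states, each $Z_i$ have $M$ states, and $Y'$ have $M^2$ states. Proposition 8 will show that the effect is generically identifiable for every $2\le k\le M$ except $k=j$.

Two mechanisms are responsible. For $k<j$, the pair $(Y,Y')$ has low rank in each state of $U$, and this reveals those states. For $k>j$, the instruments $Z_1,Z_2$ reach $X$ through $k^2$ hidden states, which is enough to overcome the confounder. At $k=j$ neither mechanism works.

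To study many hidden states we use moments, as do Drton and Richardson (2008). A *cell* of $v$ is a pair $(i,\xi)$, where $i\in\mathcal X_v\setminus\{0\}$ and $\xi$ is a value of $\mathrm{pa}(v)$. A *pattern* $\alpha$ chooses a cell $\alpha_v$ for each $v$ in some subset of $V$, called its support. Abbreviating $\theta_v(i\mid\xi,u)$ to $\theta_v((i,\xi)\mid u)$, put

$$\mu_\alpha=\sum_u\pi(u)\prod_{v\in\operatorname{supp}\alpha}\theta_v(\alpha_v\mid u).$$

A pattern and its moment are *connected* if the support is nonempty and connected. Each $\mu_\alpha$ is the product of the moments of the restrictions of $\alpha$ to the components of its support.

The next statement is essentially the theorem of Evans (2018) for graphs with no edges between observed vertices. We give a short proof.

**Proposition 6.** *If all $k_h$ are sufficiently large, the connected moments are algebraically independent.*

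*Proof.* A polynomial relation among them would hold for all real tables satisfying the sum-to-one equations. For such tables the values on cells are unconstrained.

For each connected pattern $\beta$, choose a spanning tree of its support and a root. Give each tree edge $e$ an independent uniform sign $\varepsilon_{\beta,e}$, and assign this sign to a common hidden parent of its ends. Let each hidden variable be the list of its signs, giving any unused states probability zero.

Choose real numbers $\tau_\beta$. Put $\tau_{\beta,v}=\tau_\beta$ at the root and $\tau_{\beta,v}=1$ elsewhere. For a cell $\gamma$ of $v$, define

$$\theta_v(\gamma\mid u)=\prod_{\beta:\ \beta_v=\gamma}\Big(1+\tau_{\beta,v}\prod_{e\ni v}\varepsilon_{\beta,e}\Big).$$

The expectation defining $\mu_\alpha$ factors over $\beta$. Expand the factor for $\beta$ as a sum over sets $A$ of vertices at which $\alpha$ and $\beta$ agree. A term has zero mean unless every tree edge has both ends or neither end in $A$. Only $A=\emptyset$ and $A=\operatorname{supp}\beta$ qualify. Hence

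$$\mu_\alpha=\prod_{\beta\text{ a connected restriction of }\alpha}(1+\tau_\beta).$$

Solving in order of support size, we can give the connected moments arbitrary nonzero values. ∎

## 4 RESULTS

### 4.1 MANY HIDDEN STATES

**Theorem 7.** *Suppose each hidden variable has at most $c$ children, and let $N=1+\prod_vq_v$.*

*(i) If every component of $D$ is reachable, then $s$ is identifiable for all hidden cardinalities.*

*(ii) Otherwise $s$ is not algebraically identifiable whenever all $k_h\ge\kappa_c(N)$. In particular, $K(s)$ and $K^{\rm alg}(s)$ are finite.*

*Proof.* Part (i) is due to Tian and Pearl. For $A\subseteq V$, write $A_v=A\cap\{1,\dots,v\}$. By (1), each $Q_{A_v}$ is a marginal of $Q_A$, and each component $C$ of $A$ satisfies $Q_C=\prod_{v\in C}Q_{A_v}/Q_{A_{v-1}}$. So $p$ determines $Q_A$ for every reachable $A$, and (2) gives $s$.

We prove (ii) in three steps. In the first two, the $k_h$ are large enough for Proposition 6, so the connected moments generate a polynomial ring.

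*Step 1: a change of coordinates.* The function $Q_A(x)$ depends only on the restriction of $x$ to $A\cup\mathrm{pa}(A)$, and we identify values of $x$ with the same restriction. Substituting $\theta_v(0\mid\cdot)=1-\sum_{i\ne0}\theta_v(i\mid\cdot)$ gives

$$Q_A(x)=\pm\sum_{\alpha\in\mathcal P(A,x)}\mu_\alpha+(\text{a combination of moments with support strictly inside }A). \tag{3}$$

Here $\mathcal P(A,x)$ is the nonempty set of patterns with support $A$ and cells $(i_v,x_{\mathrm{pa}(v)})$, where $i_v=x_v$ whenever $x_v\ne0$. Observe:

$(*)$ If $\mathcal P(A,x)$ meets $\mathcal P(A,x')$, then $x$ and $x'$ agree on $\mathrm{pa}(A)$, and at each vertex of $A$ where both are nonzero.

Call $(A,x)$ *reduced* if $x_v\ne0$ for each $v\in A$ with no child in $A$. By $(*)$, distinct reduced pairs have disjoint sets of patterns.

For each reduced pair $(C,x)$ with $C$ connected, choose one $\alpha\in\mathcal P(C,x)$ and replace the variable $\mu_\alpha$ by $Q_C(x)$. We say that the new variable has support $C$. By (3) and induction on support size, this is an invertible polynomial change of coordinates. Moreover, for every $A$, the old and new coordinates with support contained in $A$ generate the same ring.

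Let $\mathbf z$ be the list of new coordinates $Q_C(x)$ with $C$ reachable. These are a version of the parameters of Evans and Richardson (2019). We claim that $Q_A(x)\in\mathbb R[\mathbf z]$ for every reachable $A$.

Use induction on $|A|$, starting from $Q_\emptyset=1$, and then on the number of zeros in $x_A$. If $A$ is disconnected, factor by (1). If $A$ is connected and $(A,x)$ is reduced, then $Q_A(x)$ is in the list. Otherwise some $v\in A$ with no child in $A$ has $x_v=0$. Then (1) expresses $Q_A(x)$ through $Q_{A\setminus v}(x)$ and values of $Q_A$ with $x_v\ne0$. This proves the claim. In particular, all entries of $p$ lie in $\mathbb R[\mathbf z]$.

*Step 2: the effect involves another coordinate.* Let $S$ be an unreachable component of $D$, and suppose that $s$ is algebraic over $\mathbb R(p)$. A polynomial that involves a coordinate outside $\mathbf z$ is transcendental over $\mathbb R(\mathbf z)$. Hence $s\in\mathbb R[\mathbf z]$.

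By (2), $s$ involves only coordinates with support contained in $D$. Each member of $\mathbf z$ of this kind has support strictly inside $S$ or disjoint from $S$. So, in the original coordinates, $s$ involves no moment with support $S$.

On the other hand, substitute (3) into (2). Every vertex of $D\setminus O$ lies in $\mathrm{pa}(D)$. By $(*)$, the sets $\mathcal P(D,x)$ belonging to different summands are disjoint. Thus some $\mu_\alpha$ with support $D$ has coefficient $\pm1$. Distinct patterns give distinct monomials in the connected moments, so this term does not cancel. It is divisible by a moment with support $S$, a contradiction.

*Step 3: reducing the number of states.* For $\mathbf k=(k_h)$, let $\mathcal Z(\mathbf k)\subseteq\mathbb C^N$ be the Zariski closure of the image of $(p,s)$. It is also the closure of the image of all complex tables satisfying the sum-to-one equations. Hence it can only grow with $\mathbf k$. It suffices to show that, if $k_h\ge\kappa_c(N)$, increasing $k_h$ does not enlarge it.

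Fix the distributions of the other hidden variables and the tables of all observed variables that are not children of $h$. For a child $v$ of $h$, consider complex arrays of the same shape as $\theta_v$ with $u_h$ fixed. Let $W_v$ be the space of such arrays $w$ whose sum over $x_v$ is a constant, denoted $|w|$.

Substitute arrays $w_v\in W_v$ for these tables in $Q_V$ and in the first sum in (2), omitting the average over $u_h$. Multiply the last coordinate by $|w_v|$ for each child $v$ of $h$ in $I$. This defines a multilinear map $F:\prod_vW_v\to\mathbb C^N$ such that

$$(p,s)=\sum_{j=1}^{k_h}\pi_h(j)\,F\big((\theta_v|_{u_h=j})_v\big).$$

Call the sum of the first $N-1$ coordinates of a vector its *mass*. The mass of $F(w)$ is $\prod_v|w_v|$.

Let $E$ be the span of the values of $F$. Apply Proposition 2, adding one-dimensional factors if $h$ has fewer than $c$ children. The sums of $k_h$ values of $F$ are dense in $E$. They remain dense if we require each summand, and the sum, to have nonzero mass.

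Dividing such a sum by its mass and normalizing each array gives a point of $\mathcal Z(\mathbf k)$. Therefore $\mathcal Z(\mathbf k)$ contains every vector of $E$ with mass one. These include all values of $(p,s)$ obtained with the fixed parameters and any number of states of $h$. The fixed parameters were arbitrary, so the proof is complete. ∎

### 4.2 SPECTRA WITH GAPS

We now analyze the graphs of Example 5.

**Proposition 8.** *Let $r,t\ge1$ and $\ell,m,M\ge2$. In $G_{r,t}$, let $X$ have $\ell$ states and $Y$ have $m$ states. Let each $Z_i$ have at least $M$ states and $Y'$ at least $M^{t+1}$. Put $s=P(Y=y^*\mid do(X=x^*))$, and give each hidden variable $k$ states, where $2\le k\le M$.*

1. *If $k^{r-1}\ge\ell$, then $s$ is generically identifiable.*
2. *If $k^t<m$, then $s$ is generically identifiable.*
3. *If neither inequality holds, then $s$ is not algebraically identifiable.*

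*Proof.* Write $z$, $w$ and $\tau$ for the joint values of the $Z_i$, the $W_i$ and the $T_i$. Here $u$ denotes a state of $U$, with probability $\pi_u$. Define vectors $a_{x,u}\in\mathbb R^{k^r}$ and matrices $B_{x,u}$ by

$$a_{x,u}(w)=P(x\mid u,w),\qquad B_{x,u}(y,y')=\sum_\tau P(\tau)\,P(y\mid x,u,\tau)\,P(y'\mid x,u,\tau).$$

Let $J$ be the matrix with entries $J(z,w)=P(w\mid z)$. Then $J\mathbf 1=\mathbf 1$ and $\sum_xa_{x,u}=\mathbf 1$. With $+$ denoting summation over an index,

$$p(x,y,y'\mid z)=\sum_u\pi_u\,(Ja_{x,u})(z)\,B_{x,u}(y,y'),\qquad s=\sum_u\pi_uB_{x^*,u}(y^*,+). \tag{4}$$

The assumptions on the alphabets make the following conditions generic:

* $J$ is injective.
* For each $x$, the $k$ vectors $a_{x,u}$ are linearly independent.
* For each $x$, the $k^{t+1}$ vectors $P(Y'=\cdot\mid x,u,\tau)$ are linearly independent.

We assume them throughout. The third implies that the $k$ matrices $B_{x,u}$ are linearly independent for each $x$.

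*Case 1.* The argument is in the spirit of the matrix methods of Kuroki and Pearl (2014) and Miao et al. (2018). By (4), the vectors $p(x,y,y'\mid\cdot)$ with $x$ fixed span

$$A_x=\operatorname{span}\{Ja_{x,u}:1\le u\le k\}.$$

Thus $p$ determines each $A_x$.

The $(\ell-1)k$ vectors $a_{x,u}$ with $x\ne x^*$ vary in an open set, and $(\ell-1)k<k^r$. Generically their span does not contain $\mathbf 1$. From $p$ alone we can therefore choose a linear functional $\psi$ with $\psi(\mathbf 1)=1$ that vanishes on $A_x$ for all $x\ne x^*$. It follows that $\psi(Ja_{x^*,u})=1$ for every $u$. By (4),

$$s=\psi\big(p(x^*,y^*,+\mid\cdot)\big).$$

*Case 2.* This is a block form of the tensor uniqueness arguments used by Allman et al. (2009). Fix $x$. The matrices $p(x,\cdot,\cdot\mid z)$ span the same space as the $B_{x,u}$.

Let $C_u\subseteq\mathbb R^m$ be the span, over $\tau$, of the vectors $P(Y=\cdot\mid x,u,\tau)$. Since $k^t<m$, these are generically distinct subspaces of dimension $k^t$. By the third generic condition, the column space of $\sum_u\lambda_uB_{x,u}$ is $\sum_{\lambda_u\ne0}C_u$. So the $B_{x,u}$ are exactly the matrices in their span that have rank $k^t$ and entry sum one.

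Equation (4) now determines the pairs $(B_{x,u},\pi_uJa_{x,u})$, up to a relabeling of $u$ for each $x$. It remains to match the labels. For a choice of labels $(u_x)_x$, form

$$\sum_x\pi_{u_x}Ja_{x,u_x}. \tag{5}$$

If all $u_x$ equal $u$, this is $\pi_u\mathbf 1$. Suppose instead that $u_x\ne u_{x'}$. Moving probability between $a_{x,u_x}(w)$ and $a_{x',u_x}(w)$, for one $w$, changes (5) by the image under $J$ of a nonconstant vector. That image is nonconstant, since $J$ is injective and $J\mathbf 1=\mathbf 1$.

Generically, therefore, (5) is a constant vector only for the correct matchings. This recovers $\pi_u$ together with $B_{x^*,u}$, and hence $s$.

*Case 3.* We construct a blind direction at a generic point.

Since $k^t\ge m$, the vectors $P(Y=\cdot\mid x,u,\tau)$ generically span $\mathbb R^m$ for each $x,u$. Varying the table of $Y'$ then gives $B_{x,u}$ any derivative with zero row sums. Varying the table of $Y$ moves the row sums in any direction with total zero. So we may prescribe the derivatives $\dot B_{x,u}$ independently, subject only to each having entry sum zero.

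Since $(\ell-1)k\ge k^r$, the vectors $a_{x,u}$ with $x\ne x^*$ generically span $\mathbb R^{k^r}$. Hence there is a relation

$$\sum_{x,u}\gamma_{x,u}a_{x,u}=0,\qquad\text{with }\gamma_{x^*,1}=1\text{ and }\gamma_{x^*,u}=0\text{ for }u\ne1.$$

Put $b_x=\sum_u\gamma_{x,u}a_{x,u}$ and $\Delta_x=B_{x,1}-B_{x,2}$. Fix the hidden distributions and the tables of the $Z_i$, and set

$$\dot a_{x,1}=\frac{b_x}{\pi_1},\qquad \dot a_{x,2}=-\frac{b_x}{\pi_2},\qquad \dot a_{x,u}=0\ \ (u>2),\qquad \dot B_{x,u}=-\frac{\gamma_{x,u}}{\pi_u}\Delta_x .$$

This is an admissible direction, because $\sum_xb_x=0$ and each $\Delta_x$ has entry sum zero. For every $x$, the derivative of $\sum_u\pi_u\,a_{x,u}\otimes B_{x,u}$ is

$$b_x\otimes\Delta_x-b_x\otimes\Delta_x=0 .$$

Thus $\dot p=0$. However, $\dot s=-\Delta_{x^*}(y^*,+)$, which is generically nonzero. Proposition 1 finishes the proof. ∎

**Theorem 9.** *A set $K\subseteq\{2,3,\dots\}$ is the spectrum of some causal effect (2) if and only if it is finite or equals $\{2,3,\dots\}$. Each such set is realized with binary observed variables and with $K(s)=K^{\rm alg}(s)$.*

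*Proof.* Necessity is Theorem 7. An unconfounded edge realizes the full set. We realize the finite sets in three steps.

*One gap.* Given $2\le j\le M$, choose $r$ and $t$ so that $(j+1)^{r-1}\ge2j^{r-1}$ and $j^t\ge2(j-1)^t$. Then there are powers of two $\ell$ and $m$ with

$$j^{r-1}<\ell\le(j+1)^{r-1},\qquad (j-1)^t<m\le j^t.$$

Give $Y'$ and the $Z_i$ sufficiently large alphabets whose sizes are powers of two. Proposition 8 gives an effect $s_{j,M}$ that is not algebraically identifiable at $k=j$, and is generically identifiable at every other $k$ in $\{2,\dots,M\}$.

*Several gaps.* In a disjoint union of models, the joint effect is the product of the individual effects. If each factor is generically identifiable, so is the product. A blind direction for one factor is a blind direction for the product, because the other factors are positive.

Let $K$ be finite, and choose $j_0\ge2$ larger than all its elements. The effect $s_{j_0,j_0}$ is generically identifiable throughout $K$. Its algebraic spectrum omits $j_0$, so by Theorem 7 it is contained in $\{2,\dots,M\}$ for some $M\ge j_0$. Put

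$$s=s_{j_0,j_0}\prod_{2\le j\le M,\ j\notin K}s_{j,M}.$$

For $k\in K$, every factor is generically identifiable. For $k\notin K$, some factor is not algebraically identifiable: $s_{k,M}$ if $k\le M$, and $s_{j_0,j_0}$ if $k>M$. Thus $K(s)=K^{\rm alg}(s)=K$.

*Binary variables.* Replace each observed variable with $2^b$ states by a complete directed acyclic graph on $b$ bits. Each bit inherits all parents and children of the original variable. Intervene on all bits of a treatment and record all bits of an outcome. For every $k$, the chain rule gives a homeomorphism between the old and new parameter spaces. It is rational in both directions and preserves $p$ and $s$, so both spectra are unchanged. ∎

### 4.3 THE LARGEST ELEMENT OF A FINITE SPECTRUM

Consider models with $n$ observed variables, each with $q$ states, in which every hidden variable has at most $c$ children. Let $k_q(n,c)$ be the largest integer in any finite spectrum of such a model. Taking $c=n$ imposes no restriction on the children.

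**Theorem 10.** *Fix $q\ge2$ and let $n\to\infty$.*

*(i)* $\displaystyle k_q(n,n)=\big(1+O(1/n)\big)\frac{q^n}{(q-1)n}.$

*(ii) For each fixed $c\ge2$,* $k_q(n,c)=\Theta\big(q^{n(1-1/c)}\big)$.

*Proof. Upper bounds.* Theorem 7 gives $k_q(n,c)<\kappa_c(q^n+1)$. Since $g_c(t)\ge t^{1/c}$, we have $\kappa_c(N)\le2N^{1-1/c}$ for $c\ge2$. This is the upper bound in (ii).

For (i), let $t\le q^n$ and put $\lambda_t=\ln(q^n/t)$. From $t^{1/n}\ge q(1-\lambda_t/n)$ we get $g_n(t)\ge(q-1)n-q\lambda_t$. If $t\ge q^n/n^2$, then $\lambda_t\le2\ln n$, and so

$$\frac1{g_n(t)}\le\frac{1+O(\lambda_t/n)}{(q-1)n}.$$

Also $\sum_{t\le q^n}\lambda_t\le q^n$. The remaining terms of $\kappa_n(q^n+1)$ contribute at most $q^n/n^2+1$. Summing gives the bound.

*Lower bounds.* Each model below has one hidden variable $U$, with edges $U\to1$, $U\to2$ and $1\to2$, and $s=P(x_2\mid do(x_1))$. The set $\{2\}$ is a component of $D$. It is not reachable, since neither operation can remove vertex 1 while keeping vertex 2. So the spectrum is finite.

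For (i), make $U$ a parent of every observed variable and add no other edges. Then

$$p=\sum_u\pi_u\,B_u\otimes\theta_3(\cdot\mid u)\otimes\dots\otimes\theta_n(\cdot\mid u),$$

where $B_u\in\mathbb R^{q^2}$ is an arbitrary positive joint distribution of the first two variables. The scalar multiples of these tensors are Zariski dense among sums of $k$ rank-one tensors. Apply Theorem 3 with $\delta=q^2+(n-2)(q-1)$. Generically $p$ determines the pairs $(\pi_u,B_u)$, up to order, whenever

$$k\le q^n/\delta-\delta-1=\big(1+O(1/n)\big)\frac{q^n}{(q-1)n}.$$

These pairs determine $s=\sum_u\pi_uB_u(x_1,x_2)/B_u(x_1,+)$.

For (ii), let the children of $U$ be $1,\dots,c$. Give each child $i$ its own block of $\lfloor n/c\rfloor-1$ parentless observed parents, and leave any remaining vertices isolated. The joint value $\sigma_i$ of a block has $L=\Theta(q^{n/c})$ possibilities.

If $c=2$, assume $(q-1)k<L$. We have

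$$p(x,y\mid\sigma_1,\sigma_2)=\sum_u\pi_u\,\theta_1(x\mid\sigma_1,u)\,\theta_2(y\mid x,\sigma_2,u).$$

For each $x$, the $k$ arrays $\theta_2(\cdot\mid x,\cdot,u)$ are generically independent. So $p$ determines the span of the vectors $\theta_1(x\mid\cdot,u)\in\mathbb R^L$. As in Case 1 of Proposition 8, generically we can choose from $p$ a functional $\psi$ with $\psi(\theta_1(x_1\mid\cdot,u))=1$ for all $u$. Then

$$s=\sum_{\sigma_2}p(\sigma_2)\,\psi\big(p(x_1,x_2\mid\cdot,\sigma_2)\big).$$

Hence $k_q(n,2)=\Omega(L)$.

If $c\ge3$, let $W$ be the space of complex $q\times L$ arrays with equal column sums. It has dimension $(q-1)L+1$. Fix a value $x$ of variable 1. The corresponding slice of the distribution of $1,\dots,c$ given the blocks is

$$\sum_u\big[\pi_u\theta_1(x\mid\cdot,u)\big]\otimes\theta_2(\cdot\mid x,\cdot,u)\otimes\theta_3(\cdot\mid\cdot,u)\otimes\dots\otimes\theta_c(\cdot\mid\cdot,u)\ \in\ \mathbb C^L\otimes W^{\otimes(c-1)}.$$

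The summands range over a Zariski dense set of $k$-tuples of rank-one tensors. Here $\delta=\Theta(L)$, so for large $n$ Theorem 3 applies for all $k$ up to a positive constant times $L^{c-1}$.

For such $k$ the summands are generically determined. The unit column sums of the last $c-1$ factors fix all scalings. The third factors do not depend on $x$ and are generically distinct, so they match the summands across the slices. Summing the first factors over $x$ gives $\pi_u$. This determines all parameters up to relabeling $U$, and hence determines $s$. Therefore $k_q(n,c)=\Omega(L^{c-1})$. ∎

## 5 DISCUSSION

For discrete networks with parentless hidden variables, these results show how much generic identification can add to the Tian–Pearl algorithm. With $n$ binary observed variables it can identify further effects up to about $2^n/n$ hidden states. Beyond that it identifies none, even up to finitely many values. A computation at one value of $k$ also gives no general guarantee at $k-1$ or $k+1$. The smaller model can lie in the exceptional set of the larger one, so even a correct upper bound on $k$ does not justify using the identification formula found at that bound.

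Several questions remain. A single gap needs only one treatment variable, but Theorem 9 intervenes on several, and we do not know whether one binary treatment can realize every finite set. Our construction also uses hidden variables with more than two children, so the possible spectra under pairwise confounding are not determined. Finally, the constants in Theorem 10(ii) are open.
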